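# On the empirical moment problem in the excess life model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A life time distribution $F$ with known mean $W$ is to be recovered from $n$ iid observations with density $(1-F)/W$. We ask how many of the unbiased estimates of its moments are themselves the moments of a distribution on $[0,\infty)$. Suppose that the tail of $F$ has a density $f$, that $-\log f$ varies regularly with index $\gamma>0$, and that the hazard rate obeys a mild growth condition. Then this number is asymptotic, in probability, to $\Gamma(\gamma+\frac12)\log n/\{\sqrt\pi\,\Gamma(\gamma)\}$. Below the threshold we find the exact exponent of the $L_q$ distance from the true survival function to the set of solutions. It falls continuously from $1/2$ to $0$. For gamma life times the number is $\frac12\log n$ plus a random term of exact order $\sqrt{\log n}$.

## 1. Introduction and preliminaries

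A moment method for an indirect problem first estimates the moments of the distribution of interest and then inverts them. Mnatsakanov and Ruymgaart [9] carry this out in two biased models. In the length-biased model the normalized estimates are the moments of a weighted empirical distribution, so there is always a distribution to be recovered. In the excess life model this need not be so, and the present paper determines when it is.

Let $F$ be a distribution on $[0,\infty)$ with survival function $S=1-F$ and mean $W$. One observes independent $Y_1,\dots,Y_n$ with cdf $G$ and density

$$g(y)=S(y)/W,\qquad y\ge0. \tag{1.1}$$

The $k$th moment of $F$ equals $kW\,EY_1^{k-1}$. It is estimated by

$$\hat\mu_k=\frac{k\hat W}{n}\sum_{i=1}^nY_i^{k-1},\qquad k=1,2,\dots, \tag{1.2}$$

where $\hat W=W$ if the mean is known, and $\hat W$ is a positive statistic otherwise. For known $W$, the approximate inversion in [9] gives

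$$\hat S_\alpha(x)=\frac Wn\sum_{i=1}^n\frac1{Y_i\,\Gamma(\alpha)}\Big(\frac{\alpha Y_i}x\Big)^\alpha e^{-\alpha Y_i/x}. \tag{1.3}$$

Its mean squared error is of order $n^{-4/5}$ when $F$ is smooth and $\alpha\sim n^{2/5}$ ([9], Theorem 5.1). However, $\hat S_\alpha$ is not a survival function, since it vanishes at the origin. Nor does it return the moments from which it was built: $k\int x^{k-1}\hat S_\alpha(x)\,dx=\hat\mu_k\,\alpha^k\Gamma(\alpha-k)/\Gamma(\alpha)$ for $k<\alpha$, so their $\sqrt n$-consistency is lost.

To see how far both defects can be removed, let $\mathcal S_m$ be the set of survival functions of distributions on $[0,\infty)$ whose first $m$ moments are $\hat\mu_1,\dots,\hat\mu_m$. Define

$$M_n=\sup\{m:\mathcal S_m\ne\emptyset\},\qquad D_q(m)=\inf_{\tilde S\in\mathcal S_m}\|\tilde S-S\|_q,\quad 1\le q\le\infty, \tag{1.4}$$

with norms over $[0,\infty)$ and $\inf\emptyset=\infty$. No estimator with values in $\mathcal S_m$ has error smaller than $D_q(m)$.

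Deterministic conditions for a unimodal density to have prescribed moments go back to Johnson and Rogers [5]. It is well known that estimated moments of a mixing distribution may leave the moment space; see Lindsay [7], and Wu and Yang [12], who project them back. For direct data, density estimators with prescribed sample moments were constructed by Hall and Presnell [4] and by Wu and Lindquist [11]. Kagan and Nagaev [6] and Angeletti *et al.* [1] study the orders up to which sample moments are accurate, but this does not decide membership of the moment space. We know of no earlier result giving the order of $M_n$, or of $D_q(m)$ for growing $m$.

In Section 2 we state a tail condition of Weibull type, with index $\gamma$, and introduce an explicit decreasing function $c(a)$, $0\le a\le1$. Under that condition and for known $W$, Sections 3 and 4 show that

$$\frac{M_n}{\log n}\to_p c(0),\qquad D_q(m)=n^{-\min(a,1/2)+o_p(1)}\quad\text{if }\ \frac m{\log n}\to c(a),\ \ 0<a<1. \tag{1.5}$$

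There are thus three critical orders. Accuracy $n^{-1/2+o(1)}$ is lost at $c(1/2)\log n$. The accuracy $n^{-2/5}$ of [9], measured over the whole half-line, is lost at $c(2/5)\log n$. At $c(0)\log n$ the solutions disappear. The negative statements hold for every choice of $\hat W$.

Section 5 treats gamma life times, which include the excess life example simulated in [9]. There the three constants are approximately $0.409$, $0.438$ and $0.5$, and we also find the order of the fluctuations of $M_n$.

## 2. Construction of the critical curve and assumptions

We assume that on some half-line $[x_0,\infty)$ the distribution $F$ has a positive density $f$ such that, as $x\to\infty$,

$$-\log f\ \text{ varies regularly with index }\gamma\in(0,\infty),\qquad \frac{xf(x)}{S(x)}=O(-\log f(x)). \tag{2.1}$$

Nothing is required on $[0,x_0)$. The gamma and inverse Gaussian laws ($\gamma=1$), the half-normal law ($\gamma=2$) and all Weibull laws satisfy (2.1). The lognormal law and laws with bounded support do not. For the positive results we also assume that

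$$\hat W-W=O_p(n^{-\beta})\quad\text{for some }0<\beta\le1/2. \tag{2.2}$$

The critical curve is

$$c(a)=\frac\gamma\pi\int_{a^{1/\gamma}}^1\frac{v^{\gamma-1/2}}{\sqrt{1-v}}\,dv,\quad 0\le a\le1,\qquad\text{so that}\quad c(0)=\frac{\Gamma(\gamma+\frac12)}{\sqrt\pi\,\Gamma(\gamma)}. \tag{2.3}$$

It is continuous and decreases strictly to $c(1)=0$. For $0<\tau\le c(0)$ put $\theta(\tau)=\min\{1/2,\,c^{-1}(\tau)\}$.

Throughout, $N=\log n$, $G_n$ is the empirical cdf, and $Y_{(1)}>Y_{(2)}>\cdots$ are the order statistics in decreasing order. "Whp" means with probability tending to one. The letter $C$ denotes a generic constant, and inequalities are asserted for large $n$.

By (1.2), a distribution $\tilde F$ has its survival function $\tilde S$ in $\mathcal S_m$ if and only if

$$\int R\,d\tilde F=R(0)+\hat W\int R'\,dG_n\quad\text{for all polynomials $R$ of degree at most }m. \tag{2.4}$$

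The left side equals $R(0)+\int R'\tilde S\,dx$. Hence $\tilde S/\hat W$ is then a nonincreasing density with the same moments as $G_n$ up to order $m-1$.

**The tail and the extremes.** Let $H=-\log(1-G)$. If $\psi$ varies regularly with positive index, then $-\log\int_x^\infty e^{-\psi}\sim\psi(x)$ (Bingham *et al.* [2], Section 4.12). Applying this twice gives the first part of

$$-\log f(x)\sim-\log S(x)\sim H(x),\qquad xH'(x)\le CH(x)\ \text{ for large }x. \tag{2.5}$$

For the second part, the hazard bound in (2.1) gives $S\ge e^{-C}S(x)$ on $[x,x+x/H(x)]$. Therefore $1-G(x)\ge e^{-C}g(x)\,x/H(x)$.

Define $L=L_n$ by $H(L)=N$. By regular variation, $L=N^{1/\gamma+o(1)}$ and

$$\frac{H(uL)}N\to u^\gamma\ \text{ uniformly for bounded }u\ge0,\qquad H(uL)\ge\tfrac12Nu^{\gamma/2}\ \text{ for }u\ge1. \tag{2.6}$$

Whp we have

$$\begin{gathered}|H(Y_{(j)})-N|\le\log N\quad(j=1,2),\qquad Y_{(1)}/Y_{(2)}\ge1+N^{-3/2},\\ \sum_{i=1}^ne^{H(Y_i)-H(Y_{(1)})}\le N^3,\qquad \|G_n-G\|_\infty\le N/\sqrt n.\end{gathered} \tag{2.7}$$

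Indeed, the $H(Y_i)$ are standard exponential, which gives the first statement. The spacing $H(Y_{(1)})-H(Y_{(2)})$ is standard exponential too, and by (2.5) it is at most $CN\log(Y_{(1)}/Y_{(2)})$. This gives the second. The third follows because $\sum_i e^{H(Y_i)}1\{H(Y_i)\le2N\}$ has mean $2nN$, and the last is standard. On the event (2.7), $Y_{(1)}/L\to1$.

**Polynomials.** For complex $z$ let $\varphi(z)=\log|2z-1+2\sqrt{z(z-1)}|$, where the root behaves like $z$ at infinity. This function is continuous, vanishes on $[0,1]$, is harmonic elsewhere, and equals $\log|z|+O(1)$ at infinity. For $u>1$ we have $\varphi'(u)=\{u(u-1)\}^{-1/2}$, and the Chebyshev polynomials satisfy $T_d(2u-1)=\cosh\{d\varphi(u)\}$.

Write $\|P\|_A$ for the supremum of $|P|$ on an interval $A$. For $P$ of degree at most $m$, the classical inequalities of Markov and Chebyshev state that

$$\|P'\|_A\le\frac{2m^2}{|A|}\|P\|_A,\qquad |P(u)|\le e^{m\varphi(u)}\|P\|_{[0,1]}\quad(u\ge1). \tag{2.8}$$

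By the first of these, $|P|\ge\frac12\|P\|_A$ on a subinterval of $A$ of length $|A|/(4m^2)$.

For $0\le a<1$ put

$$H_a=\max(H,aN),\qquad x_a=H^{-1}(aN),\qquad \Psi_a(u)=\max(u^\gamma,a),$$

$$\nu_a(s)=\frac\gamma\pi\int_0^s1\{v^\gamma>a\}\frac{v^{\gamma-1/2}}{\sqrt{s-v}}\,dv .$$

The function $\nu_a$ vanishes for $s\le a^{1/\gamma}$. Beyond that point it equals $s^\gamma c(as^{-\gamma})$, so it is continuous and strictly increasing there, with $\nu_a(1)=c(a)$.

In weighted approximation, $\nu_a$ is the inverse of the Mhaskar–Rakhmanov–Saff function of the field $\Psi_a$; see Mhaskar and Saff [8]. The next identity is an instance of the representation of Buyarov and Rakhmanov [3].

**Lemma 2.1.** *For $u\ge0$ we have $\int_0^u\varphi(u/s)\,d\nu_a(s)=\Psi_a(u)-a$.*

*Proof.* Since $\varphi(u/s)=\int_s^ut^{-1}\sqrt{u/(u-t)}\,dt$, two applications of Fubini's theorem turn the left side into

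$$\int_0^u1\{v^\gamma>a\}\,\gamma v^{\gamma-1}\Big[\frac{\sqrt{uv}}\pi\int_v^u\frac{dt}{t\sqrt{(t-v)(u-t)}}\Big]dv .$$

The expression in brackets equals one. □

## 3. The lower bound

The obstruction is a nonnegative polynomial that decreases at the largest observation and is nearly flat at the other large observations.

**Lemma 3.1.** *Assume (2.1). Let $0\le a<1$ and $m/N\to\tau\in(c(a),\infty)$. For large $n$, on the event (2.7), there is a polynomial $R\ge0$ of degree at most $m$ such that*

$$R(x_a)=0,\qquad R'(Y_{(1)})=-1,\qquad |R'(x)|\le N^{-4}e^{H_a(x)-H(Y_{(1)})}\quad(0\le x\le Y_{(2)}). \tag{3.1}$$

*Proof.* Write $Y=Y_{(1)}$ and $u=x/Y$. For $0<s<1$ let $P_{d,s}(u)=T_d(2u/s-1)/T_d(2/s-1)$. Its zeros lie in $[0,s]$, it equals one at $u=1$, and

$$|P_{d,s}(u)|\le\min\big(1,\ 2e^{d\{\varphi(u/s)-\varphi(1/s)\}}\big),\qquad0\le u\le1. \tag{3.2}$$

Fix $\eta>0$ with $c(a)+4\eta<\tau$. By (2.5), $xH'(x)\le C_0N$ on $[Y/2,Y]$ for some constant $C_0$. Fix $s\in(1/2,1)$ with $2\eta/\sqrt{1-s}\ge C_0$, and put $\varepsilon=\eta\varphi(1/s)$.

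For an integer $J$ define $s_1<\dots<s_J=1$ by $\nu_a(s_j)=jc(a)/J$. Monotonicity of $\varphi$ and Lemma 2.1 give

$$\frac{c(a)}J\sum_{j<J}\varphi(u/s_j)\le\Psi_a(u)-a,\qquad 0\le u\le1 .$$

At $u=1$ the left side is a lower Riemann sum of a monotone integrable function, and it tends to $1-a$ as $J\to\infty$. Fix $J$ so that it exceeds $1-a-\varepsilon$. With $d=\lceil c(a)N/(2J)\rceil$, (3.2) then yields

$$\prod_{j<J}P_{d,s_j}^2(u)\le\min\big(1,\ 4^Je^{N\{\Psi_a(u)-1+\varepsilon\}}\big). \tag{3.3}$$

Let $d'=\lceil\eta N\rceil$. We claim that

$$P_{d',s}^2(u)\prod_{j<J}P_{d,s_j}^2(u)\le4^{J+1}e^{H_a(x)-H(Y)},\qquad0\le x\le Y. \tag{3.4}$$

For $u\le s$ the first factor is at most $4e^{-2\varepsilon N}$. Since $H_a(x)-H(Y)=N\{\Psi_a(u)-1+o(1)\}$ uniformly by (2.6), the claim follows from (3.3). For $s\le u\le1$,

$$2d'\{\varphi(1/s)-\varphi(u/s)\}=2d'\int_u^1\frac{dv}{\sqrt{v(v-s)}}\ge\frac{2\eta N}{\sqrt{1-s}}\log\frac1u\ge H(Y)-H(x),$$

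and the claim follows from (3.2).

Now define

$$Q(x)=\frac{x-x_a}{Y-x_a}\;P_{d',\,Y_{(2)}/Y}(u)\;P_{d',s}(u)\prod_{j<J}P_{d,s_j}(u).$$

The first factor is bounded on $[0,Y]$, because $x_a/Y\to a^{1/\gamma}<1$. On $[0,Y_{(2)}]$ the second is at most $2\exp(-\eta N^{1/4})$ in absolute value, by (2.7), (3.2) and the inequality $\varphi(1+t)\ge\sqrt t$ for small $t$.

We have $Q(Y)=1$, and all zeros of $Q$ lie in $[0,Y_{(2)}]$. Hence $b=Q'(Y)$ satisfies $1/Y\le b\le m/(Y-Y_{(2)})$. Put

$$R(x)=2b\,Q^2(x)\Big(Y+\frac1{2b}-x\Big)^2 .$$

Its degree is at most $\{c(a)+4\eta\}N+O(1)\le m$. Moreover $R(x_a)=0$ and $R'(Y)=-1$. By (3.4),

$$R(x)\le N^C\exp(-2\eta N^{1/4})\,e^{H_a(x)-H(Y)},\qquad 0\le x\le Y_{(2)} .$$

Since $H_a$ is nondecreasing, Markov's inequality on $[0,\max(x,1)]$ gives the last part of (3.1). □

**Theorem 3.1.** *Assume (2.1), let $\hat W$ be any positive statistic, and let $m/\log n\to\tau\in(0,\infty)$.*

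*(i) If $\tau>c(0)$, then whp $\mathcal S_m$ is empty.*

*(ii) If $\tau\le c(0)$, then for each $\varepsilon>0$ and $1\le q\le\infty$, whp $D_q(m)\ge n^{-\theta(\tau)-\varepsilon}$.*

*Proof.* Work on the event (2.7). Suppose that $\tilde S=1-\tilde F\in\mathcal S_m$, and let $p=\tilde S/\hat W$. Take $0\le a<1$ with $c(a)<\tau$, and $R$ from Lemma 3.1. By Fubini's theorem,

$$\int_{x_a}^\infty R'p\,dx=\frac1{\hat W}\int_{(x_a,\infty)}R\,d\tilde F\ge0 .$$

On the other hand, (3.1) and (2.7) give $\sum_{Y_i>x_a}R'(Y_i)\le-1+1/N\le-1/2$. Since $\int R'p\,dx=\int R'\,dG_n$, we obtain

$$\int_0^{x_a}R'\,(dG_n-p\,dx)\ge\frac1{2n}. \tag{3.5}$$

If $\tau>c(0)$ we may take $a=0$. Then $x_a=0$ and (3.5) is false, which proves (i).

For (ii) put $y=NY_{(1)}=n^{o(1)}$ and $\delta=\int_0^y|p-g|\,dx$. The moment of $p$ of order $m-1$ is at most $Y_{(1)}^{m-1}$, so

$$\int_y^\infty(1+x)\,p(x)\,dx\le2yN^{1-m}\le1/n. \tag{3.6}$$

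By (2.5) and (2.6), the bound $1/n$ also holds with $g$ in place of $p$. We next show that

$$\delta\le C\big(y\|\tilde S-S\|_q+1/n\big). \tag{3.7}$$

Let $\delta_0=\int_0^y|\tilde S-S|\,dx\le y\|\tilde S-S\|_q$. As $\delta\le2$, we may suppose that $\delta_0\le1$. Integrating $\hat Wp-Wg=\tilde S-S$ over $[0,y]$ gives $|\hat W-W|\le\delta_0+C/n$. Then (3.7) follows from $W(p-g)=\tilde S-S+(W-\hat W)p$.

It remains to bound $\delta$ from below. The mean of $p$ is the sample mean $\bar Y$, so (3.6) gives $|\bar Y-EY_1|\le y\delta+2/n$. By the central limit theorem, whp $|\bar Y-EY_1|\ge n^{-1/2}/N$. Thus $\delta\ge n^{-1/2-o(1)}$, which settles the case $\theta(\tau)=1/2$.

If $\theta(\tau)<1/2$, take any $a\in(\theta(\tau),1/2)$, so that $c(a)<\tau$. On $[0,x_a]$ we have $|R'|\le n^{a-1}$, and the total variation of the polynomial $R'$ there is at most $2mn^{a-1}$. Write $dG_n-p\,dx=d(G_n-G)+(g-p)\,dx$ in (3.5), and integrate the first part by parts. This gives

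$$\frac1{2n}\le n^{a-1}\big\{\delta+(2m+1)\|G_n-G\|_\infty\big\}.$$

Hence $\delta\ge n^{-a}/3$. As $a$ may be arbitrarily close to $\theta(\tau)$, (3.7) completes the proof. □

## 4. The sharpness of the lower bound

**Theorem 4.1.** *Assume (2.1) and (2.2), and let $m/\log n\to\tau\in(0,c(0))$. Fix $x^*>0$ and $0<a<\min\{\beta,\theta(\tau)\}$. Then whp $\mathcal S_m$ contains a function $\tilde S$ such that*

$$\tilde S=S\ \text{ on }[0,x^*],\qquad\|\tilde S-S\|_q\le n^{-a+o(1)}\ \text{ for all }1\le q\le\infty. \tag{4.1}$$

*Proof.* Enlarge $x^*$ so that $f$ exists and $\log f$ is locally bounded on $[x^*,\infty)$. Define

$$\sigma(x)=\min\{1,n^{-a}e^{H(x)}\}\,f(x)\quad\text{for }x^*\le x\le L,$$

and $\sigma=0$ elsewhere. By (2.5), $\sigma=n^{o(1)}e^{-H_a}$ uniformly on $[x^*,L]$. For a polynomial $R\neq0$ of degree at most $m$ put

$$I=\int|R|\,\sigma\,dx,\qquad\Lambda(R)=\hat W\int R'\,dG_n-W\int R'\,dG .$$

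We shall show that whp $|\Lambda(R)|\le I$ for all such $R$. The $o(\cdot)$ terms below do not depend on $R$.

First we bound the derivatives of $R$ on $[0,L]$. For $0\le x\le L$ let $y=\max(x,x_a)$, so that $H_a(y)=H_a(x)$. The remark after (2.8) gives $\|R\|_{[x^*,y]}\le n^{o(1)}e^{H_a(x)}I$. By Chebyshev's inequality, passing from $[x^*,y]$ to $[0,y]$ costs a factor $\exp\{m\varphi(y/(y-x^*))\}$. This factor is $n^{o(1)}$, since $y\ge x_a\to\infty$. Markov's inequality now yields

$$|R^{(j)}(x)|\le n^{o(1)}e^{H_a(x)}I,\qquad0\le x\le L,\quad j=1,2. \tag{4.2}$$

Further out we use the maximum principle, as in [8]. Since $\nu_a(1)=c(a)>\tau$, there are $r<r_1<1$ with $\nu_a(r)>\tau$. Let

$$\Phi(z)=a+\int_0^r\varphi(z/s)\,d\nu_a(s).$$

This function is continuous in the plane, harmonic off $[0,r]$, and equal to $\nu_a(r)\log|z|+O(1)$ at infinity. By Lemma 2.1, $\Phi=\Psi_a$ on $[0,r]$ and $\Phi(u)<u^\gamma$ for $u>r$.

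The function $\log\{|R^{(j)}(zL)|/I\}-N\Phi(z)$ is subharmonic off $[0,r]$. It tends to $-\infty$ at infinity because $m<N\nu_a(r)$. By (4.2) and (2.6) it is at most $o(N)$ on $[0,r]$, and therefore everywhere. Consequently, for some $\varepsilon>0$,

$$|R^{(j)}(x)|\le e^{(1-\varepsilon)H(x)}I,\qquad x\ge r_1L,\quad j=1,2. \tag{4.3}$$

Here we used the first part of (2.6) for bounded $u=x/L$. For large $u$ we used the second part together with $\Phi(u)=O(\log u)$.

Let $B(x)$ be the nonrandom coefficient of $I$ in (4.2) for $x<r_1L$, and in (4.3) for $x\ge r_1L$. Integration by parts gives

$$\frac{|\Lambda(R)|}I\le\hat W\int_0^\infty B\,|G_n-G|\,dx+|\hat W-W|\int B\,dG. \tag{4.4}$$

As $H(Y_1)$ is standard exponential, $\int B\,dG\le n^{a+o(1)}$. The second term is therefore $o_p(1)$ by (2.2). Also $E|G_n-G|\le\min(n^{-1/2}e^{-H/2},\,2e^{-H})$, so the first integral has mean at most

$$n^{o(1)}\big(n^{a-1/2}+n^{(r_1^\gamma-1)/2}\big)+2\int_{r_1L}^\infty e^{-\varepsilon H}dx\to0 .$$

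Thus whp $\Lambda$ has norm at most one on the polynomials of degree at most $m$, regarded as a subspace of $L_1(\sigma\,dx)$. By the Hahn–Banach theorem there is a function $v$ with $|v|\le\sigma$ and $\Lambda(R)=\int Rv\,dx$.

The measure $d\tilde F=dF+v\,dx$ is nonnegative because $\sigma\le f$. It has mass one because $\Lambda(1)=0$, and it satisfies (2.4). Finally, $\tilde S-S$ vanishes outside $(x^*,L)$ and is bounded by $\int\sigma\,dx\le n^{-a+o(1)}$. This gives (4.1). □

Since the sets $\mathcal S_m$ decrease in $m$, Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.1.** *Under (2.1) and (2.2),*

$$\frac{M_n}{\log n}\to_p\frac{\Gamma(\gamma+\frac12)}{\sqrt\pi\,\Gamma(\gamma)}. \tag{4.5}$$

*If moreover $\hat W=W$ and $m/\log n\to\tau\in(0,c(0))$, then for each $1\le q\le\infty$,*

$$\frac{\log D_q(m)}{\log n}\to_p-\theta(\tau). \tag{4.6}$$

The function $\tilde S$ of Theorem 4.1 depends on $F$, but an estimator is obtained by projection. Let $A\subset[0,\infty)$ be an interval, $\|\cdot\|$ the norm of $L_2(A)$, and $\hat S$ any estimator with values in $L_2(A)$. When $\mathcal S_m\ne\emptyset$, choose $\check S\in\mathcal S_m$ so that $\|\check S-\hat S\|^2$ is within $n^{-2}$ of its infimum. Otherwise put $\check S=\hat S$.

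**Corollary 4.2.** *Assume (2.1), $\hat W=W$ and $m/\log n\to\tau\in(0,c(0))$.*

*(i) If $A$ is bounded, or if $\tau<c(2/5)$, then whp $\check S\in\mathcal S_m$, and*

$$\|\check S-S\|\le\|\hat S-S\|+o_p(n^{-2/5}).$$

*(ii) If $\tau>c(2/5)$, there is an $\varepsilon>0$ such that whp every member of $\mathcal S_m$ has integrated squared error at least $n^{-4/5+\varepsilon}$ on $[0,\infty)$.*

*Proof.* The set $\mathcal S_m$ is convex and whp nonempty. Let $\Pi$ be the projection onto its closure in $L_2(A)$. Then $\|\check S-\Pi\hat S\|^2\le\|\check S-\hat S\|^2-\|\Pi\hat S-\hat S\|^2\le n^{-2}$. As $\Pi$ does not increase distances,

$$\|\check S-S\|\le n^{-1}+\|\hat S-S\|+\|\Pi S-S\|.$$

By Theorem 4.1 the last term is whp zero if $A$ is bounded, and it is $o_p(n^{-2/5})$ if $\tau<c(2/5)$. Part (ii) follows from Theorem 3.1. □

**Remark 4.1.** Under the assumptions of Corollary 4.2, the estimator (1.3) can thus be made a survival function with $m$ exact moments, for any $\tau<c(0)$. On a bounded interval this costs neither the rate $n^{-4/5}$ of the integrated squared error nor its constant.

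On the whole half-line, suppose that $F$ has an absolutely continuous density with $f'\in L_2$. Take $\hat S(x)=W(nh)^{-1}\sum_iK((Y_i-x)/h)$, where $K(u)=(4-6u)1_{[0,1]}(u)$ and $h=n^{-1/5}$. Its mean integrated squared error is at most $4W^2/(nh)+Ch^4\|f'\|_2^2=O(n^{-4/5})$. For such $F$ the rate $n^{-4/5}$ is therefore attainable within $\mathcal S_m$, in probability, when $\tau<c(2/5)$, and unattainable when $\tau>c(2/5)$. We do not decide the case of equality.

## 5. An application to gamma life times

For a gamma distribution, such as the law with shape 2 and scale 2 simulated in [9], we have $\gamma=1$ and

$$c(a)=\frac{\arccos\sqrt a+\sqrt{a(1-a)}}\pi .$$

In particular $c(1/2)=\frac14+\frac1{2\pi}\approx0.409$, $c(2/5)\approx0.438$ and $c(0)=\frac12$. In this case (4.5) can be refined.

**Theorem 5.1.** *Let $F$ be a gamma distribution and assume (2.2). Then the sequence*

$$Z_n=\frac{M_n-\frac12\log n}{\sqrt{\log n}}$$

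*is tight. Every subsequential limit law is concentrated on $(0,\infty)$ and has $0$ in its support. In particular, no such law is degenerate.*

*Proof.* By rescaling we may take scale one. Let $\kappa$ be the shape. Then $g(x)\asymp1-G(x)\asymp(1+x)^{\kappa-1}e^{-x}$ and $H'(x)\to1$. It follows that $L=N+O(\log N)$, that $Y_{(j)}-L=O_p(1)$ for $j=1,2$, and that

$$f(x)\asymp n^{-1}(x/L)^{\kappa-1}e^{L-x},\qquad x>0. \tag{5.1}$$

It suffices to prove

$$\lim_{t\downarrow0}\limsup_nP(Z_n<t)=0 \tag{5.2}$$

and

$$\lim_{t\to\infty}\liminf_nP(Z_n<15t)=1,\qquad\liminf_nP(Z_n<15t)>0\ \text{ for each }t>0. \tag{5.3}$$

In this proof $C$ does not depend on $t$.

*Proof of (5.2).* Fix $0<t\le1$ and let $m=\lceil N/2+t\sqrt N\rceil$. For $R$ of degree at most $m$ we now put

$$I=\int_0^L|R|f\,dx,\qquad\Lambda(R)=\hat W\int R'\,dG_n-W\int_0^LR'\,dG .$$

Suppose that $|\Lambda(R)|\le I$ for all such $R$. As before, $\Lambda(R)=\int_0^LRv\,dx$ for some $v$ with $|v|\le f$. The distribution with density $f+v$ on $[0,L]$ and an atom $S(L)$ at $L$ then satisfies (2.4), so $M_n\ge m$.

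With $U(x)=(G_n-G)(L)-(G_n-G)(x)$ we have

$$\Lambda(R)=\hat W\Big\{R'(0)U(0)+\int_0^LR''U\,dx+\frac1n\sum_{Y_i>L}R'(Y_i)\Big\}+(\hat W-W)\int_0^LR'\,dG, \tag{5.4}$$

and $E|U(x)|\le\{(1-G(x))/n\}^{1/2}$.

Apply the remark after (2.8) on $[0,\max(x,1)]$. On the right half of the resulting subinterval, $f\ge N^{-C}e^{-x}$. With Markov's inequality this gives $|R^{(j)}(x)|\le N^Ce^xI$ for $0\le x\le L$ and $j=1,2$. Hence the term at zero, the last term of (5.4), and the integral of $R''U$ over $[0,L-L^{1/3}]$ are all $o_p(1)I$, uniformly in $R$.

Near $L$ a finer bound is needed. Let $k=\lceil\kappa\rceil$, $d=m+k+1$ and

$$\rho(z)=n^{-1}e^{L-z}(z/L)^kR(z).$$

By (5.1), $\int_0^L|\rho|\,dx\le CI$. Consider

$$V(z)=\rho(z)\,e^{\sqrt{z(z-L)}}\Big(\frac{2z-L+2\sqrt{z(z-L)}}L\Big)^{-d}.$$

This function is analytic off $[0,L]$ and vanishes at infinity. Its boundary values on both sides of $[0,L]$ have modulus $|\rho|$. Cauchy's formula therefore gives $|V(z)|\le CI/|\mathrm{Im}\,z|$.

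For $|z-L|\le3L^{1/3}$ write $z=L\cosh^2(\zeta/2)$, with $\mathrm{Re}\,\zeta\ge0$ and $|\zeta|\le3\sqrt{|z-L|/L}$. Since $0\le d-L/2\le2t\sqrt L$,

$$|\rho(z)|=|V(z)|\exp\mathrm{Re}\Big(d\zeta-\frac L2\sinh\zeta\Big)\le\frac{CI}{|\mathrm{Im}\,z|}\,e^{6t\sqrt{|z-L|}}.$$

The function $\log|\rho|$ is subharmonic, and the mean of $\log|\mathrm{Im}\,z|$ over any circle of radius $t^{-2}$ is at least $\log(t^{-2}/2)$. Averaging over such circles gives $|\rho(z)|\le Ct^2Ie^{6\sqrt{|z-L|}}$ for $|z-L|\le2L^{1/3}$. By Cauchy's estimates on unit circles,

$$|R^{(j)}(x)|\le Ct^2\,nI\,e^{x-L+6\sqrt{|x-L|}},\qquad|x-L|\le L^{1/3},\quad j=1,2 .$$

Inserting this in (5.4), we find that whp $|\Lambda(R)|\le\{Ct^2\xi_n+o_p(1)\}I$ for all $R$, where

$$\xi_n=n\int_{L-L^{1/3}}^Le^{x-L+6\sqrt{L-x}}\,|U(x)|\,dx+\sum_{Y_i>L}e^{Y_i-L+6\sqrt{Y_i-L}} .$$

The first term has bounded mean, because $E|U(x)|\le Cn^{-1}e^{(L-x)/2}$ in this range. The second is $O_p(1)$, because the expected number of summands is one and $Y_{(1)}-L=O_p(1)$. Since $\xi_n$ does not depend on $t$, (5.2) follows.

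*Proof of (5.3).* We use two facts about the Laguerre polynomials $\mathcal L_k$ (Szegő [10], (7.21.3) and Theorem 8.22.8). First, $|\mathcal L_k(x)|\le e^{x/2}$ for $x\ge0$. As $\mathcal L_k'=-\sum_{i<k}\mathcal L_i$, this also gives $|\mathcal L_k'(x)|\le ke^{x/2}$. Second, for $x=4k+2+2(2k)^{1/3}s$,

$$(-1)^k(2k)^{1/3}e^{-x/2}\mathcal L_k(x)\to\mathrm{Ai}(s)$$

uniformly for bounded complex $s$. Here Ai is the Airy function, and $\mathrm{Ai}(0)\ne0$.

Write $Y=Y_{(1)}$ and $u=Y-x$. Take $k=\lfloor Y/4\rfloor$ and $Q_0=\mathcal L_k/\mathcal L_k(Y)$. The second fact shows that $|\mathcal L_k(Y)|\asymp k^{-1/3}e^{Y/2}$. Using it again, with Cauchy's estimate, for $u\le k^{1/3}$, and using the first fact for larger $u$, we get

$$|Q_0(x)|+|Q_0'(x)|\le C(1+u)^4e^{-u/2},\qquad0\le x\le Y. \tag{5.5}$$

Fix $t>0$, and let $j$ be the least odd integer with $j\ge t\sqrt Y$. For $x=Y\cos^2\omega$ put $Q_1(x)=\sin(j\omega)/(j\sin\omega)$. This is a polynomial in $x$ of degree $(j-1)/2$, with $Q_1(Y)=1$. On $[0,Y]$ it satisfies $|Q_1|\le\min\{1,1/(t\sqrt u)\}$, and $|Q_1'|\le t^2$ by (2.8).

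Let $Q=(x/Y)\,Q_0\,Q_1^{14}$. By (5.5), with $b=C(1+t^2)\ge1$,

$$|Q|\le C(1+u)^4e^{-u/2}|Q_1|^{14},\qquad|Q'|\le b\,(1+u)^4e^{-u/2}|Q_1|^{13}.$$

The polynomial $R=Q^2\{u+1/(2b)\}^2$ is nonnegative and vanishes at zero. Whp its degree is at most $N/2+15t\sqrt N$. Furthermore,

$$R'(Y)\le-\frac1{2b},\qquad|R'(x)|\le Cb\,(1+u)^{10}e^{-u}(t\sqrt u)^{-27}\quad(0\le x<Y).$$

If $\sum_iR'(Y_i)<0$, then no distribution satisfies (2.4) for this $R$, and so $M_n<\deg R$. Put $\Delta=Y_{(1)}-Y_{(2)}$ and

$$\xi_n'=\sum_{i\ge2}e^{Y_{(i)}-Y_{(2)}}(1+Y_{(2)}-Y_{(i)})^{-3}.$$

Outside an event of probability $o(1)$, it follows that $Z_n<15t$ whenever

$$C(1+t^2)^2\,t^{-27}\,(1+1/\Delta)^{14}e^{-\Delta}\,\xi_n'<1. \tag{5.6}$$

The sequence $\xi'_n$ is tight. Indeed, $Y_{(2)}-L=O_p(1)$, and $\sum_{Y_i\le2L}e^{Y_i-L}(1+|L-Y_i|)^{-3}$ has bounded mean because $ng(x)e^{x-L}\le C(1+|L-x|)$ on $[0,2L]$.

Finally, $\Delta$ differs by $o_p(1)$ from $H(Y_{(1)})-H(Y_{(2)})$, which is standard exponential and independent of $\xi_n'$. The lower limit of the probability of (5.6) is therefore positive for each $t>0$, and it tends to one as $t\to\infty$. This proves (5.3). □

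**Remark 5.1.** We have not identified a limit law for $Z_n$. Theorem 5.1 shows that for gamma life times the relative error in (4.5) is of order $(\log n)^{-1/2}$. The constants above should therefore not be read as numerical rules for samples of a few hundred observations.
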